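# A Short Convergence Proof for Target Enclosing Control of Nonholonomic Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Hao and Liu gave control laws under which unicycles enclose a moving target while neighbors stay connected and avoid collisions. This article proves their main theorem without rigidity theory, fixed-time stability theory or input-to-state stability theory. A telescoping sum of moments about the target bounds the edge weights of the controller by the forces they produce. One scalar differential inequality then yields constraint satisfaction, formation convergence and velocity matching together. The closed-loop equations and the hypotheses are the original ones: small initial distance errors within the safety limits, admissible initial headings, and a bounded continuous target velocity. The proof also makes the smallness condition explicit and shows that the convergence is exponential.

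## I. Introduction

In target enclosing control, a group of vehicles must take up prescribed places on a circle around a moving target. Limited sensing ranges and the risk of collision impose upper and lower bounds on the distances between neighbors. Prescribed performance control [2] enforces such bounds through a transformed error that diverges at the limits.

Mehdifar *et al.* [3] applied this technique to rigid formations of single integrators. Khaledyan *et al.* [4] steered rigid formations of unicycles by making each vehicle track the direction of a virtual input. Zheng, Hao and Liu [1] combined the two approaches on a fan-shaped graph whose hub is the target. Recently, Schaa *et al.* [5] treated performance constraints for higher-order agents. All of these works handle rigid formations through the rank of the rigidity matrix.

The main result of [1], its Theorem 2, states that for small initial distance errors and admissible initial headings the constraints hold forever and the distance and velocity errors tend to zero. Its proof has three layers. *First*, a chain of rigidity results gives positive definiteness of a reduced Gram matrix. *Second*, a barrier Lyapunov function and a fixed-time stability criterion control the headings. *Third*, input-to-state stability (ISS) is invoked twice, once for boundedness and once for convergence.

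This article removes all three layers.

- The rigidity results are replaced by the triangle inequality and one telescoping identity. No matrix rank or eigenvalue enters the proof.
- Only an exponential bound on the heading errors is needed, and it can be read off the angular law.
- Both uses of ISS are replaced by one integrating factor. Under the same hypotheses, this strengthens asymptotic convergence to exponential convergence.

The Lyapunov function, the cancellation of the skew-symmetric term and the use of maximal solutions are retained from [1], whose proof follows [3]. Taking moments to isolate the force in one bar is Ritter's method of sections from truss statics [6]. Bounding a potential by its squared gradient is the device of Polyak [7]; see [8] for exponential stability of gradient formation controllers. The contribution here is the shorter route these ideas give to the theorem of [1]. The only outside results used are the basic existence and continuation theorems for ordinary differential equations.

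*Notations:* $\|\cdot\|$ is the Euclidean norm, $J$ is the rotation of the plane by $\pi/2$, and $x\times y=x_1y_2-x_2y_1$. We write $\lceil x\rfloor^{1/2}=|x|^{1/2}\operatorname{sign}(x)$. A symbol without indices denotes the stacked vector of its components.

Section II gives the preliminaries. Sections III and IV recall the problem and the control laws. Section V proves the theorem, Section VI gives an example, and Section VII concludes.

## II. Preliminaries

### A. Sensing Graph

The agents are numbered $1,\dots,N$ and the target is vertex $0$. The undirected edge set $\overline{\mathcal E}$ consists of the *spokes* $(i,0)$, $1\le i\le N$, and the *chords* $(i,i+1)$, $1\le i<N$. Let $\overline{\mathcal N}_i$ be the set of neighbors of agent $i$, including the target.

Positions are measured from the target: $q_i=p_i-p_0$, so that $q_0=0$. Given edge weights $s_{ij}=s_{ji}$, define the forces

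$$
g_i=\sum_{j\in\overline{\mathcal N}_i}s_{ij}(q_i-q_j),\qquad i=1,\dots,N. \tag{1}
$$

### B. Useful Lemmas

**Lemma 1.** Let $\mathcal K\subset\mathbb R^{2N}$ be a compact set on which $q_i\times q_{i+1}\ne0$ for $1\le i<N$. There is a constant $L$ such that $\|s\|\le L\|g\|$ for all $q\in\mathcal K$ and all weights $s$.

*Proof.* Put $\tau_i=s_{i,i+1}\,(q_i\times q_{i+1})$ for $1\le i<N$, and $\tau_0=0$. A spoke has no moment about the target, so (1) gives $g_i\times q_i=\tau_i-\tau_{i-1}$ for $1\le i<N$. Summing,

$$
s_{m,m+1}\,(q_m\times q_{m+1})=\sum_{i=1}^{m}g_i\times q_i,\qquad 1\le m<N. \tag{2}
$$

On $\mathcal K$, the quantities $\|q_i\|$ and $|q_m\times q_{m+1}|$ are bounded above and bounded away from zero. Hence (2) bounds each chord weight by a constant times $\|g\|$. The same then holds for the spoke weights, since

$$
s_{i0}q_i=g_i-\sum_{j\in\overline{\mathcal N}_i\setminus\{0\}}s_{ij}(q_i-q_j). \qquad\blacksquare
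$$

We also use the following standard facts [9, Ch. II]. Let $f$ be continuous on a relatively open set $\Omega\subset[0,\infty)\times\mathbb R^n$, and let $(0,x(0))\in\Omega$. Then $\dot x=f(t,x)$ has a maximal solution on some interval $[0,T)$. The solution is unique if $f$ is locally Lipschitz in $x$. If $T<\infty$, its graph is not contained in any compact subset of $\Omega$.

## III. Problem Formulation

The agents and the target obey

$$
\dot p_i=v_i\begin{bmatrix}\cos\theta_i\\ \sin\theta_i\end{bmatrix},\qquad \dot\theta_i=w_i,\qquad \dot p_0=v_0(t),
$$

where $v_0$ is continuous and bounded.

### A. Desired Formation and Error Constraints

The desired pattern has radius $r>0$ and separation angles $c_{12},\dots,c_{N1}\in(0,\pi)$ summing to $2\pi$. In particular, $N\ge3$. The desired edge lengths are

$$
d^*_{i0}=r,\qquad d^*_{i,i+1}=2r\sin(c_{i,i+1}/2)\in(0,2r).
$$

Let $d_{ij}=\|q_i-q_j\|$ and $e_{ij}=d_{ij}-d^*_{ij}$. Each edge has a collision threshold $\underline d_{ij}$ and an interaction range $\overline d_{ij}$, with $0\le\underline d_{ij}<d^*_{ij}<\overline d_{ij}$. For a parameter $\mu>0$, set

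$$
\underline e^*_{ij}=\min\{d^*_{ij}-\underline d_{ij},\,|e_{ij}(0)|+\mu\},\qquad
\overline e^*_{ij}=\min\{\overline d_{ij}-d^*_{ij},\,|e_{ij}(0)|+\mu\}.
$$

The constraints to be maintained are

$$
-\underline e^*_{ij}<e_{ij}<\overline e^*_{ij},\qquad (i,j)\in\overline{\mathcal E}. \tag{3}
$$

**Assumption 1.** The initial errors satisfy

$$
\sum_{(i,j)\in\overline{\mathcal E}}\big(|e_{ij}(0)|+\mu\big)\le\overline\nu:=\min_{1\le i<N}\min\{d^*_{i,i+1},\,2r-d^*_{i,i+1}\}.
$$

**Assumption 2.** The constraints (3) hold at $t=0$.

**Remark 1.** These are the assumptions of [1], except that $\overline\nu$ is unspecified there. It is a constant small enough that a total distance error below it guarantees infinitesimal rigidity [1, Lemma 8]. No constant larger than ours has that property. To see this, keep every spoke at length $r$ and change the minimizing chord to length $0$ or $2r$. The total error is $\overline\nu$, and one triangle is flat. Its three rows in the rigidity matrix are dependent, so the rank is below $2N-1$ and infinitesimal rigidity fails. Thus Assumption 1 covers every choice of constant allowed in [1].

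Let $\mathcal K$ be the set of all $q$ satisfying (3) with non-strict inequalities. It is closed, and it is bounded because the spoke lengths are bounded.

**Lemma 2.** Under Assumption 1, $q_i\times q_{i+1}\neq0$ on $\mathcal K$ for $1\le i<N$.

*Proof.* The desired triangle on the vertices $0,i,i+1$ has sides $r,r,d$, where $d=d^*_{i,i+1}$. Its triangle inequalities hold with margins $d$, $d$ and $2r-d$, each at least $\overline\nu$. On $\mathcal K$, the absolute errors of these three sides total less than $\overline\nu$, because the other edges contribute at least $\mu$ to the sum in Assumption 1. All three triangle inequalities therefore remain strict, and the vertices are not collinear. ∎

### B. Performance Constraints

Each edge has a performance function

$$
\beta_{ij}(t)=\big(\beta_{ij}(0)-\beta_{ij}(\infty)\big)\mathrm e^{-\gamma_{ij}t}+\beta_{ij}(\infty),
$$

with $\beta_{ij}(0)\ge\beta_{ij}(\infty)>0$ and $\gamma_{ij}>0$. Omitting edge indices, define

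$$
\xi=\frac{d^2-(d^*)^2}{\beta(t)},\qquad
\underline\xi=\frac{(d^*)^2-(d^*-\underline e^*)^2}{\beta(0)},\qquad
\overline\xi=\frac{(d^*+\overline e^*)^2-(d^*)^2}{\beta(0)}.
$$

The controller is defined on the relatively open set

$$
\Omega=\{(t,q):\ t\ge0,\ -\underline\xi_{ij}<\xi_{ij}<\overline\xi_{ij}\ \text{ for all }(i,j)\in\overline{\mathcal E}\}.
$$

Assumption 2 says that $(0,q(0))\in\Omega$. Since $\beta_{ij}(t)\le\beta_{ij}(0)$, every $(t,q)\in\Omega$ satisfies (3), and in particular has $q\in\mathcal K$.

## IV. Formation Control Laws

The laws in this section are those of [1].

### A. Transformed Errors and Virtual Input

For each edge, again omitting indices, let

$$
\sigma=\frac{\underline\xi\,\overline\xi\,\xi}{(\overline\xi-\xi)(\underline\xi+\xi)},\qquad
\zeta=\frac1\beta\frac{\mathrm d\sigma}{\mathrm d\xi}
=\frac{\underline\xi\,\overline\xi\,(\underline\xi\,\overline\xi+\xi^2)}{\beta\,(\overline\xi-\xi)^2(\underline\xi+\xi)^2}.
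$$

The denominators are positive and bounded on $\Omega$. Hence there is a constant $c>0$ such that

$$
\zeta_{ij}\ge c,\qquad |\sigma_{ij}|\ge c\,|\xi_{ij}|\qquad\text{on }\Omega. \tag{4}
$$

Given gains $k_{ij}>0$, the virtual input is

$$
u_i=v_0-g_i,\qquad\text{with the weights } s_{ij}=k_{ij}\zeta_{ij}\sigma_{ij}\text{ in (1).}
$$

### B. Linear and Angular Velocity Laws

Let $\theta_{id}$ be the polar angle of $u_i$, taken as $0$ when $u_i=0$. Let $\varepsilon_i=\theta_i-\theta_{id}$ (modulo $2\pi$) be the heading error. Fix a bound $\overline\varepsilon_i\in(0,\pi/2)$ and gains $k_{h1i},k_{h2i}>0$, and write $\rho_i=1-\varepsilon_i^2/\overline\varepsilon_i^{\,2}$. The inputs are

$$
v_i=\frac{\|u_i\|}{\cos\varepsilon_i},\qquad w_i=\dot\theta_{id}-h_i(\varepsilon_i),
$$

where

$$
h_i(\varepsilon_i)=k_{h1i}\,\overline\varepsilon_i^{\,2}\,\frac{\varepsilon_i}{\rho_i}+k_{h2i}\,\rho_i^2\Big\lceil\frac{\varepsilon_i}{\rho_i}\Big\rfloor^{1/2}.
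$$

Rotation by $\varepsilon_i$ is the map $\cos\varepsilon_i\,I+\sin\varepsilon_i\,J$, so $\dot p_i=u_i+\tan\varepsilon_i\,Ju_i$. The closed-loop system is therefore

$$
\dot\varepsilon_i=-h_i(\varepsilon_i), \tag{5}
$$

$$
\dot q_i=-g_i+\tan\varepsilon_i\,J(v_0-g_i). \tag{6}
$$

**Remark 2.** The angular law presupposes that $\dot\theta_{id}$ exists. Every motion along which it exists solves (5)–(6). Conversely, if $v_0$ is continuously differentiable, a solution of (5)–(6) gives such a motion on every interval on which no $u_i$ vanishes. At a zero of $u_i$, the angle $\theta_{id}$ can jump, and [1] does not define $\dot\theta_{id}$. The proofs in [1] take (5)–(6) as the closed loop at all times; [4, Remark 1] adopts the same convention. We do so too, and we neither assume nor claim that $u_i\ne0$.

## V. Analysis of the Closed-Loop System

Fix $a>0$ no larger than any of the numbers $\gamma_{ij}$ and $k_{h1i}\overline\varepsilon_i^{\,2}$.

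### A. Decay of the Heading Errors

**Lemma 3.** If $|\varepsilon_i(0)|<\overline\varepsilon_i$, then (5) has a unique solution on $[0,\infty)$, and

$$
|\varepsilon_i(t)|\le|\varepsilon_i(0)|\,\mathrm e^{-at},\qquad
|\tan\varepsilon_i(t)|\le(\tan\overline\varepsilon_i)\,\mathrm e^{-at}.
$$

*Proof.* Since $0<\rho_i\le1$, we have $\varepsilon_ih_i(\varepsilon_i)\ge a\varepsilon_i^2$. This gives the first bound, which keeps the solution in a compact subinterval of $(-\overline\varepsilon_i,\overline\varepsilon_i)$ and so makes it global. The solution is unique because $h_i$ is smooth away from $0$ and $|\varepsilon_i|$ cannot increase. The second bound follows from convexity of $\tan$ on $[0,\overline\varepsilon_i]$. ∎

### B. Boundedness and Convergence of the Formation Errors

The following is Theorem 2 of [1], with a rate added.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $v_0$ be continuous and bounded, and let $|\varepsilon_i(0)|<\overline\varepsilon_i<\pi/2$ for all $i$. Then the closed-loop system (5)–(6) has a unique solution on $[0,\infty)$, and:

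1. $(t,q(t))\in\Omega$, and hence the constraints (3) hold, for all $t\ge0$;
2. $e_{ij}(t)\to0$ exponentially for every edge;
3. $\dot p_i(t)-v_0(t)\to0$ exponentially for every agent.

*Proof.* Insert the functions $\varepsilon_i(t)$ of Lemma 3 into (6). The right-hand side is then continuous on $\Omega$ and locally Lipschitz in $q$. Let $q$ be the unique maximal solution, defined on $[0,T)$, and put

$$
V=\tfrac12\sum_{(i,j)\in\overline{\mathcal E}}k_{ij}\sigma_{ij}^2 .
$$

Since $q(t)\in\mathcal K$, Lemmas 1 and 2 give $\|s\|\le L\|g\|$ on $[0,T)$. By (4), $|s_{ij}|\ge c\,k_{ij}|\sigma_{ij}|$. Hence there is a constant $C_1>0$ with

$$
V\le C_1\|g\|^2. \tag{7}
$$

The chain rule gives $\dot\sigma_{ij}=\zeta_{ij}\big(2(q_i-q_j)^T(\dot q_i-\dot q_j)-\dot\beta_{ij}\xi_{ij}\big)$. Using (1), then (6) and $g_i^TJg_i=0$, we obtain

$$
\begin{aligned}
\dot V&=2\sum_i g_i^T\dot q_i-\sum_{(i,j)}s_{ij}\dot\beta_{ij}\xi_{ij}\\
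&=-2\|g\|^2+2\sum_i\tan\varepsilon_i\;g_i^TJv_0-\sum_{(i,j)}s_{ij}\dot\beta_{ij}\xi_{ij}.
\end{aligned}
$$

Here $\tan\varepsilon_i$ and $\dot\beta_{ij}$ are $O(\mathrm e^{-at})$, both $v_0$ and $\xi$ are bounded, and $\|s\|\le L\|g\|$. So for some constant $C_2$,

$$
\dot V\le-2\|g\|^2+2C_2\mathrm e^{-at}\|g\|\le-\|g\|^2+C_2^2\mathrm e^{-2at}.
$$

Let $\lambda=\min\{a,1/C_1\}$. By (7), $\frac{\mathrm d}{\mathrm dt}(\mathrm e^{\lambda t}V)\le C_2^2\mathrm e^{-\lambda t}$, and therefore

$$
V(t)\le\big(V(0)+C_2^2/\lambda\big)\,\mathrm e^{-\lambda t},\qquad 0\le t<T. \tag{8}
$$

All three claims follow from (8).

1. Each $\sigma_{ij}$ is bounded, so $\xi_{ij}$ stays in a compact subinterval $I_{ij}$ of $(-\underline\xi_{ij},\overline\xi_{ij})$. If $T$ were finite, the graph of $q$ would lie in the compact subset of $\Omega$ defined by $0\le t\le T$ and $\xi_{ij}\in I_{ij}$ for all edges. Hence $T=\infty$.

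2. By (4) and (8), $|e_{ij}|=\beta_{ij}|\xi_{ij}|/(d_{ij}+d^*_{ij})=O(\mathrm e^{-\lambda t/2})$.

3. Each $\zeta_{ij}$ is bounded, because $\xi_{ij}\in I_{ij}$ and $\beta_{ij}\ge\beta_{ij}(\infty)>0$. Thus $s$ and $g$ are $O(\mathrm e^{-\lambda t/2})$. By (6) and Lemma 3, so is $\dot q_i=\dot p_i-v_0$. ∎

**Remark 3.** The proof also settles two points left implicit in [1]. The constant $L$ is uniform on $\mathcal K$, whereas the eigenvalue used in [1] belongs to a matrix that varies along the motion. Moreover, existence is established for the positions $q$, which satisfy a closed equation. The equation for $\xi$ in [1] has coefficients that depend on the positions.

**Remark 4.** Fixed-time convergence of the headings [1, Theorem 1] was not needed, but it also follows directly. Put $z=|\varepsilon_i|/\rho_i$. Then $\mathrm dz/\mathrm d|\varepsilon_i|=(2-\rho_i)/\rho_i^2\ge\rho_i^{-2}$, so (5) gives $\dot z\le-k_{h1i}z^3-k_{h2i}\sqrt z$ while $z>0$. Hence $z$ reaches zero within time

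$$
\int_{\sqrt2}^\infty\frac{\mathrm dz}{k_{h1i}z^3}+\int_0^{\sqrt2}\frac{\mathrm dz}{k_{h2i}\sqrt z}=\frac1{4k_{h1i}}+\frac{2^{5/4}}{k_{h2i}},
$$

which is the bound in [1].

**Remark 5.** Since $\dot q$ decays exponentially, $q(t)$ converges. By Lemma 2, each $q_i\times q_{i+1}$ keeps its initial sign. If these signs are all positive, the limit is the prescribed counterclockwise pattern, up to a rotation about the target. If they are mixed, the limit has the desired edge lengths but is folded along some spokes. As in [1], the theorem itself concerns the edge lengths.

## VI. Example

The pattern in [1, Sec. VI] has $r=5$ m and separation angles $65^\circ,75^\circ,75^\circ,80^\circ,65^\circ$. For this pattern,

$$
\overline\nu=10(1-\sin40^\circ)\approx3.57\ \text{m}.
$$

There are nine edges, so Assumption 1 holds if, for instance, every $|e_{ij}(0)|\le0.3$ m and $\mu=0.09$ m. The simulation in [1] uses $\mu=3$ m. By Remark 1, it lies outside the hypotheses of both the original theorem and Theorem 1.

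## VII. Conclusion

Under its original hypotheses and for its original closed-loop equations, the target enclosing theorem of [1] follows from the triangle inequality, the moment identity (2) and the scalar estimate (8). The same argument gives exponential convergence and an explicit smallness condition. Two questions are not addressed here: the behavior from initial errors beyond that condition, and the design of an angular law that stays defined when a virtual input vanishes.
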